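# Beyond $\log^* k$ for the Asymmetric $k$-Center Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymmetric $k$-center problem asks for $k$ out of $n$ points that minimize the largest distance from the chosen set to a point. Distances obey the triangle inequality but need not be symmetric. Archer gave a polynomial-time $(3\log^* k+O(1))$-approximation.

For every $1\le t\le k$, we give a deterministic $(\log^*(k/t)+18)$-approximation that runs in time $2^t n^{O(1)}$. Thus for each $\alpha>0$ some constant ratio is attainable in time $2^{\alpha k}n^{O(1)}$. In polynomial time we obtain the ratio $\log^*\min\{k/\log n,\Delta\}+18$, given a bound $\Delta$ on the doubling dimension of out-balls. The algorithm outputs a list of such solutions, over which the average distance to each individual point is at most 19 times the optimal radius. We also show that the ratio $\log^* n-O(1)$ is NP-hard to achieve.

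## 1 Introduction

A county must place $k$ ambulance depots among $n$ villages so that the longest drive from the depots to a village is as short as possible. Driving times satisfy the triangle inequality, but on mountain roads the trip out may be much slower than the trip back. This is an instance of the asymmetric $k$-center problem.

For symmetric distances, the factor 2 of Hochbaum and Shmoys [12] is the best possible unless P = NP. For asymmetric distances, Panigrahy and Vishwanathan [15] obtained the factor $O(\log^* n)$ by applying greedy set cover recursively. Archer [1] used a linear program to reach $3\log^* k+O(1)$, which is the best published guarantee we know of. Chuzhoy et al. [3] then ruled out the factor $\log^* n-O(1)$ in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$.

That lower bound concerns polynomial time, unrestricted distances, and the worst-served point. We give one algorithm that gets below $\log^* k$ when any of these three conditions is relaxed.

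- **Time.** In time $2^t n^{O(1)}$ the ratio is $\log^*(k/t)+18$. Time $2^{o(k)}n^{O(1)}$ therefore suffices for ratios that grow much more slowly than $\log^* k$, such as $\log^*\log^* k+18$.
- **Dimension.** If out-balls have doubling dimension at most $\Delta$, the ratio is $\log^*\Delta+18$ in polynomial time, whatever $k$ and $n$ are.
- **Individual points.** On every instance, in polynomial time, we find a distribution over solutions under which each point has expected distance at most 19 times the optimal radius. The tail of this distance decays like the reciprocal of a tower function, and every solution in the support keeps the worst-case guarantee.

The main construction is a family of $2^t n^{O(1)}$ sets, each of size $O(k\log(2k/t))$, one of which reaches all the relevant optimal centers within the optimal radius. Recursive covering can start from that set, so most of its usual rounds are unnecessary.

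Time has been traded for accuracy in set cover by Cygan, Kowalik and Wykurz [6], with exponents that depend on the number of sets or elements. Our exponent is a small fraction of the solution size. Guarantees on each point's expected distance were studied for symmetric distances by Harris et al. [11]. The notion of dimension we use, and the idea of covering greedily at a sequence of scales, come from Gottlieb and Ozeri [10].

## 2 Problem Definition and Notation

An instance consists of a set $V$ of $n\ge2$ points, an integer $1\le k\le n$, and a function $d:V\times V\to\mathbb R_+\cup\{\infty\}$ with $d(v,v)=0$ and $d(u,w)\le d(u,v)+d(v,w)$. Put $d(S,v)=\min_{u\in S}d(u,v)$, with $d(\emptyset,v)=\infty$. A *solution* is a set $S$ of at most $k$ *centers*, and its *radius* is $\max_v d(S,v)$. We write $R^*$ for the optimal radius. We assume it is finite, since otherwise every solution is optimal.

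The algorithm works with a guess $R$ for $R^*$. For real $i>0$, we say that $S$ *$i$-covers* $X$ if $d(S,v)\le iR$ for all $v\in X$. To *cover* means to 1-cover.

An *out-ball* of radius $r$ is a set $\{v:d(u,v)\le r\}$ with $u\in V$. A number $\Delta\ge1$ is a *dimension bound* if every out-ball lies in a union of at most $2^\Delta$ out-balls of half its radius. We write $\log$ for $\log_2$. Note that $\log n$ is a dimension bound for every instance.

Let $T(0)=1$ and $T(j+1)=e^{T(j)}$, and define $\log^*x=\min\{j\ge0:T(j)\ge x\}$. The other usual definitions differ from this one by $O(1)$.

## 3 Overview of the Algorithm

Following [1, 15], we present the algorithm as a relaxed decision procedure. It is called CENTERS and is shown in Figure 1.

**Theorem 1** *Given an instance, a guess $R$, a parameter $1\le t\le k$ and a dimension bound $\Delta$, the deterministic procedure CENTERS runs in time $2^t n^{O(1)}$. It either proves that $R<R^*$ or outputs a nonempty list of $n^{O(1)}$ solutions with the following properties.*

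*(a) Every solution in the list has radius at most $\big(\log^*\min\{k/t,\Delta\}+18\big)R$.*

*(b) For every point $v$ and integer $j\ge0$, at most a $1/T(j+1)$ fraction of the solutions are at distance more than $(j+18)R$ from $v$.*

Since $R^*$ is one of the input distances, we can try them all and keep the least $R$ for which the procedure succeeds. This value is at most $R^*$. Taking $t=\min\{k,\log n\}$ or $t=\max\{1,k/T(j)\}$, and using $\sum_{j\ge1}1/T(j)<1$, we get the following.

**Corollary 2** *Given a dimension bound $\Delta$ (for example $\log n$), one can find in polynomial time a list of $(\log^*\min\{k/\log n,\Delta\}+18)$-approximate solutions over which each point has average distance at most $19R^*$. For every integer $j\ge 0$, one can find a $(j+18)$-approximate solution in time $2^{k/T(j)}n^{O(1)}$.*

There are three phases. REDUCE commits to a set $C$ of centers. Throughout the algorithm we write

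$$p=k-|C|,\qquad B=\{v:d(C,v)>2R\},\qquad A=\{v:d(C,v)>4R\}.$$

SEED finds a 2-cover of $A$, which may have more than $p$ points. SHRINK brings this cover within the budget $p$.

```
CENTERS(V, d, k, R, t, Δ)
  C ← REDUCE
  if B = ∅ then output C and stop
  S ← the smaller of the sets found by PATCH and MULTISCALE   (SEED)
  h ← the least integer h ≥ 0 with |S| ≤ 20 T(h) p
  output SHRINK(S, h)
```

**Fig. 1.** The procedure CENTERS. It reports $R<R^*$ as soon as one of the checks in the proof of Theorem 1 fails.

The next three theorems specify the phases. They are proved in Section 7, Sections 4 and 5, and Section 6, respectively.

**Theorem 3** *If $R\ge R^*$, then REDUCE finds in polynomial time a set $C$ with $|C|\le k$ such that $B$ has a cover $X^*$ of size at most $p$, and $A$ has a 3-cover of size at most $2p/3$.*

In the next two theorems $B\neq\emptyset$, so $p\ge1$.

**Theorem 4** *If $R\ge R^*$, then PATCH finds in time $2^tn^{O(1)}$ a 2-cover of $A$ of size at most $(6+2\ln(k/t))p$, and MULTISCALE finds in polynomial time a 2-cover of $A$ of size at most $5\Delta p$.*

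**Theorem 5** *Suppose that $R\ge R^*$, that $S$ 2-covers $A$, and that $|S|\le20T(h)p$ with $T(h)\le3n$. Then SHRINK finds in polynomial time a list of solutions, each of radius at most $(h+18)R$, that satisfies Theorem 1(b).*

*Proof of Theorem 1.* The phases can be run for any $R$. The procedure checks that $|C|\le k$, and that $p\ge1$ if $B\ne\emptyset$. It also checks that each computed set has its promised size, that $S$ is found and 2-covers $A$, and that each list computed by Lemma 6 has the property stated there. A failed check proves $R<R^*$. The distance bounds in Section 6 use only these checked facts, so they hold whenever all checks pass.

Since $6+2\ln(k/t)\le20k/t$, we have $h\le\log^*\min\{k/t,\Delta\}$. If $h\ge1$, minimality gives $T(h-1)<(6+2\ln k)/20\le1+\ln k$. Hence $T(h)\le 3n$ in all cases, as Theorem 5 requires. □

**Remarks.** REDUCE and the recursion inside SHRINK are taken from [15, 1]. Archer's factor 3 disappears for a simple reason: we use 3-covers only in the last five rounds. The substantial changes are the seeds, which shorten the recursion, and the sets inserted at each of its levels, which give property (b).

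If only the approximation ratio matters, $\Delta$ need not be known. One can omit the check that involves it and return the best solution found over all $R$.

## 4 Seed Phase: Patch

### 4.1 Motivation and Description of Patch

By the triangle inequality, any point that covers a point of $A$ lies in $B$. So $X^*\cap B$ covers $A$, and any set that covers $X^*\cap B$ is a 2-cover of $A$. We therefore need to cover only $p$ points, although we do not know which ones.

Suppose we have a short list of sets such that each point of $B$ is missed by at most an $\varepsilon$ fraction of them. Then some member misses at most $\varepsilon p$ of the unknown points. We can afford to guess a repair for so few points, provided that each costs roughly $\log(1/\varepsilon)$ bits to guess rather than $\log n$. To arrange this, we draw the repair from other sets of size $O(p)$, each of which halves the number of missed points.

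The lists come from the standard reweighting method; see [2, 9].

**Lemma 6** *Let $X\subseteq V$, $i,q>0$ and $0<\varepsilon\le1/2$. Suppose that for every nonnegative weighting of $X$, some point $i$-covers at least a $1/q$ fraction of the weight. In time polynomial in $n$, $q$ and $1/\varepsilon$, we can find a list of $L=\lceil4\varepsilon^{-1}\log n\rceil$ sets, each of size at most $\lceil q\ln(2/\varepsilon)\rceil$, such that every point of $X$ is $i$-covered by all but at most $\varepsilon L$ of them.*

*Proof.* Start with unit weights. To build one set, make $\lceil q\ln(2/\varepsilon)\rceil$ choices, each time taking a point that $i$-covers the most uncovered weight. Each choice multiplies the uncovered weight by at most $e^{-1/q}$, so at most an $\varepsilon/2$ fraction remains. Double the weights of the missed points and build the next set.

After $L$ rounds the total weight is at most $ne^{\varepsilon L/2}$. A point missed $m$ times has weight $2^m$, so

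$$m\le\log n+\frac{\varepsilon L}{2\ln2}\le\Big(\frac14+\frac1{2\ln 2}\Big)\varepsilon L<\varepsilon L.\qquad\square$$

Because $X^*$ covers $B$, the lemma applies with $X=B$, $i=1$ and $q=p$. Call the resulting list $\mathcal L_\varepsilon$. Its members have size at most $p(1+\ln(2/\varepsilon))$. The members of $\mathcal L_{1/2}$ have size at most $\lceil p\ln4\rceil\le2p$. Now fix

$$\kappa=k/t,\qquad \varepsilon=(8\kappa)^{-2},\qquad r=\varepsilon p.$$

**Definition 7** *If $r\ge1$, let $m=\lfloor\log r\rfloor$. A* patch *is a union $Y_0\cup\dots\cup Y_m$ in which each $Y_j$ is a subset, of size at most $r/2^j$, of some member of $\mathcal L_{1/2}$. If $r<1$, the only patch is $\emptyset$. A* candidate *is the union of a member of $\mathcal L_\varepsilon$ and a patch.*

PATCH enumerates the candidates and returns the first one that 2-covers $A$.

### 4.2 Analysis of Patch

**Claim 8** *Every patch has at most $2r$ points, and every subset of $B$ with at most $r$ points is covered by a patch.*

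*Proof.* The size bound is a geometric sum. The second assertion is trivial if $r<1$. Otherwise, suppose that at most $r/2^j$ points of the subset remain uncovered by $Y_0,\dots,Y_{j-1}$. By averaging, some member of $\mathcal L_{1/2}$ covers at least half of them. Form $Y_j$ by keeping one covering point of this member for each point it covers. Then $|Y_j|\le r/2^j$, and at most $r/2^{j+1}$ points remain. At the end $r/2^{m+1}<1$, so none remain. □

**Claim 9** *The patches can be enumerated in time $2^tn^{O(1)}$.*

*Proof.* Assume $r\ge1$, and let $L=\lceil8\log n\rceil$ be the length of $\mathcal L_{1/2}$. We first choose $m+1$ members of this list. Since $m^2/2\le2^m\le r$, the logarithm of the number of choices is

$$(m+1)\log L\le\frac{m^2}2+\frac{(\log L)^2}2+\log L\le r+O(\log n).$$

We then choose the subsets. For real $0<a\le2p$, a set of at most $2p$ points has at most $(2ep/a)^a$ subsets of size at most $a$. So the logarithm of the number of these choices is at most

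$$\sum_{j\ge0}\frac r{2^j}\Big(\log\frac{2e}\varepsilon+j\Big)=2r\log\frac{2e}\varepsilon+2r\le r\Big(2\log\frac1\varepsilon+7\Big).$$

Put $z=8\kappa$. Apart from the $O(\log n)$ term, the two bounds add up to

$$p\,\frac{4\log z+8}{z^2}\le\frac{8p}z=\frac p\kappa\le t.\qquad\square$$

*Proof of Theorem 4 for PATCH.* By averaging, some member of $\mathcal L_\varepsilon$ misses at most $\varepsilon p=r$ points of $X^*\cap B$. By Claim 8 a patch covers these points. The resulting candidate covers $X^*\cap B$, and so it 2-covers $A$.

Every candidate has size at most

$$p\big(1+\ln(128\kappa^2)\big)+2r\le p(6+2\ln\kappa).$$

The list $\mathcal L_\varepsilon$ has length $O(k^2\log n)$, so Claim 9 gives the running time. □

## 5 Seed Phase: MultiScale

Let GREEDY$(X,i)$ be the $i$-cover of $X$ obtained by repeatedly choosing a point of $V$ that $i$-covers the most remaining points of $X$. We use the classical analysis [4] in the following form.

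**Lemma 10** *Let $q>0$ and $\lambda\ge1$ be real. If $X$ has an $i$-cover of size at most $q$ and $|X|\le\lambda q$, then GREEDY$(X,i)$ has size at most $q(1+\ln\lambda)$.*

*Proof.* Assume $X\neq\emptyset$. Partition $X$ into $q'\le q$ nonempty classes, each $i$-covered by one point. Let each greedy choice spread a unit charge evenly over the points it newly covers. A point covered while $s$ points of its class remain is charged at most $1/s$. So a class of size $s$ receives at most $1+\ln s$ in all. By concavity, the total charge is at most $q'(1+\ln(\lambda q/q'))$. This expression is nondecreasing in $q'$ on $(0,q]$. □

When the dimension is small, we can run the early rounds of recursive covering at tiny radii, as in [10], and their total cost is a geometric sum. Let $m=\lceil\log n\rceil$. MULTISCALE sets $W_m=B$, computes

$$W_i=\text{GREEDY}(W_{i+1}\cap B,\,2^{-i})\qquad(i=m-1,\dots,0),$$

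and returns $W_0$.

*Proof of Theorem 4 for MULTISCALE.* We show by downward induction that

$$|W_i|\le5\Delta(i+1)2^{i\Delta}p.$$

For $i=m$ the right side is at least $n$. For the inductive step, apply the dimension bound $i$ times to the out-balls of radius $R$ around $X^*$. This shows that $B$ has a $2^{-i}$-cover of size at most $q=2^{i\Delta}p$. Lemma 10 applies with $\lambda=5\Delta(i+2)2^\Delta$, and

$$1+\ln\lambda=\ln5+(1+\ln\Delta)+\ln(i+2)+\Delta\ln2\le2+2\Delta+(i+1)\le5\Delta(i+1).$$

This completes the induction. In particular $|W_0|\le5\Delta p$.

Now take $v\in A$ and set $v_m=v$. Any point $v_{i+1}\in W_{i+1}$ with $d(v_{i+1},v)\le2R$ lies in $B$, since $d(C,v)>4R$. So some $v_i\in W_i$ has $d(v_i,v_{i+1})\le2^{-i}R$. These distances sum to at most $2R$. The chain therefore continues down to $W_0$, and $d(W_0,v)\le2R$. □

## 6 Shrink Phase

We begin with the last five rounds. From a set $S_0$, the routine FINISH computes $S_j=\text{GREEDY}(S_{j+1}\cap A,3)$ for $j=-1,\dots,-5$, and returns $C\cup S_{-5}$.

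**Lemma 11** *The output of FINISH 16-covers $S_0$. If $R\ge R^*$ and $|S_0|\le20p$, it has at most $k$ points.*

*Proof.* Points outside $A$ are 4-covered by $C$. So if the output $i$-covers $S_j$, it $\max\{4,i+3\}$-covers $S_{j+1}$. For $S_{-4},\dots,S_0$ this gives the factors $4,7,10,13,16$.

For the size, apply Lemma 10 with $q=2p/3$, as Theorem 3 allows. Initially $|S_0|/q\le30$. Five applications of $x\mapsto1+\ln x$ give the upper bounds $4.402$, $2.483$, $1.910$, $1.648$ and $1.5$. Hence $|S_{-5}|\le p$. □

SHRINK produces one solution for each tuple $(Z_0,\dots,Z_{h-1})$ with $Z_j\in\mathcal L_{1/T(j+1)}$. It sets $S_h=S$, computes

$$S_j=\text{GREEDY}(S_{j+1}\cap B,1)\cup Z_j\qquad(j=h-1,\dots,0),$$

and applies FINISH to $S_0$. The set $Z_j$ lets most points attach directly to level $j$, without passing through the levels above it.

*Proof of Theorem 5.* If $|S_{j+1}|\le20T(j+1)p$, then Lemmas 10 and 6 give

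$$|S_j|\le p\big(1+\ln20+T(j)\big)+p\big(1+\ln2+T(j)\big)\le20T(j)p.$$

So $|S_0|\le20p$, and by Lemma 11 every output is a solution that 16-covers $S_0$.

Each point of $S_{j+1}$ is covered by $S_j$ or 2-covered by $C$. By induction, the output $(16+j)$-covers $S_j$. It therefore $(18+h)$-covers $A$, and it 4-covers all other points.

This also proves property (b) when $j\ge h$ or $v\notin B$. Let $j<h$ and $v\in B$. For all but at most a $1/T(j+1)$ fraction of the tuples, the set $Z_j\subseteq S_j$ covers $v$. The output then $(17+j)$-covers $v$.

Finally, $T(j)^2\le T(j+1)$ implies $\prod_{j=1}^hT(j)\le T(h)^2$. The number of tuples is thus at most $(5\log n)^hT(h)^2$, which is polynomial because $T(h)\le3n$. □

## 7 Reduce Phase

This phase is due to Panigrahy and Vishwanathan [15], and the bound $2p/3$ is Archer's [1]. We include a proof because we also need the cover $X^*$.

A point $v$ is *center capturing* if $d(u,v)\le R$ implies $d(v,u)\le R$ for every $u$. REDUCE starts with $C=\emptyset$. While some center capturing point $v$ has $d(C,v)>2R$, it adds $v$ to $C$.

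*Proof of Theorem 3.* Fix an optimal solution $C^*$, and let $o(v)\in C^*$ be a center that covers $v$. For $v\in C$ we have $d(v,o(v))\le R$, so $v$ 2-covers every point $w$ with $o(w)=o(v)$. It follows that $o$ is injective on $C$, and that $o(w)\notin o(C)$ for $w\in B$. Thus $|C|\le k$, and $X^*=C^*\setminus o(C)$ is a cover of $B$ with at most $p$ points.

Consider $x\in X^*$ with $d(C,x)>3R$. It is not center capturing, so some $u$ has $d(u,x)\le R<d(x,u)$. Then $u\in B$. The point $x'=o(u)$ lies in $X^*$, differs from $x$, and 2-covers $x$.

Form a graph on $X^*$ with one edge $\{x,x'\}$ for each such $x$. Every nonempty subgraph has at most as many edges as vertices, and so has a vertex of degree at most 2. Hence the graph is 3-colorable. Its two smallest color classes together have at most $2p/3$ points and meet every edge. For $v\in A$, the center $x=o(v)$ satisfies $d(C,x)>3R$, and both $x$ and $x'$ 3-cover $v$. So these two classes 3-cover $A$. □

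## 8 Limits of the Trade-off

### 8.1 Hardness

**Theorem 12** *There is a constant $c$ for which the following hold.*

*(a) Unless P = NP, no polynomial-time algorithm has ratio $\log^*n-c$ for all large $n$.*

*(b) Assume that for no $\beta>0$ can 3SAT with $N$ clauses be solved in time $2^{O(N^{1-\beta})}$. Then for every fixed $\alpha\in(0,1)$, no algorithm with running time $2^{k^{1-\alpha}}n^{O(1)}$ has this ratio.*

*(c) Fix an integer $j\ge1$. Unless P = NP, no polynomial-time algorithm always finds a solution that leaves fewer than $n/T(j+c)$ points at distance more than $jR^*$.*

Under these assumptions, the worst-case ratio of Theorem 1 is optimal up to an additive constant for $t\le k^{1-\alpha}$. The height of the tower in Theorem 1(b) is likewise optimal for polynomial time.

We follow the plan of Chuzhoy et al. [3], who stack set cover instances obtained from [7]. To keep the size almost linear, we use a different set cover instance and a different way of joining the layers. The list-decoding step is of the kind used by Feige [8].

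A *label cover* instance is a bipartite graph $(U,W,E)$ with alphabets $\Sigma,\Sigma'$ and maps $\pi_e:\Sigma\to\Sigma'$. A labeling $\sigma$ satisfies the edge $e=(u,w)$ if $\pi_e(\sigma(u))=\sigma(w)$. We use the theorem of Moshkovitz and Raz in the form stated in [5, Theorem 2.3].

**Theorem 13 ([14])** *For $\delta\ge1/\mathrm{polylog}\,N$, a 3SAT formula $\varphi$ of size $N$ can be reduced to a biregular label cover instance of size $N^{1+o(1)}$, with degrees $\mathrm{poly}(1/\delta)$ and alphabets of size $\exp(\mathrm{poly}(1/\delta))$. The time is polynomial in the instance and alphabet sizes. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\delta$ fraction of the edges.*

**Lemma 14** *There is an integer $c_1\ge1$ with the following property. Let $b$ be a power of two with $16\le b\le\ln N$, and let $K=2^{b^{c_1}}$. From $\varphi$ we can build, in time $\mathrm{poly}(N,K)$, a bipartite graph with sides $P,Q$ such that $|P|\le N^{1+o(1)}K$, $|Q|\le K|P|$, and:*

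*(i) if $\varphi$ is satisfiable, some set of $|P|/b$ vertices of $P$ contains a neighbor of every vertex of $Q$;*

*(ii) otherwise, for every $J\subseteq P$ with $|J|\ge|P|/b$, at least $|P|$ vertices of $Q$ have all their neighbors in $J$.*

*Proof.* Apply Theorem 13 with $\delta=1/(128b^6)$, and regard $\Sigma$ as a subset of $\mathbb F_2^a$, where $a=\mathrm{poly}(b)$. Let $H$ be the set of affine maps $\mathbb F_2^a\to\mathbb F_2^{\log b}$. Put

$$P=U\times H,\qquad \ell=4b^2,\qquad g=a\ell+1.$$

For $x\in H^g$, let $\Lambda(x)$ be the set of labels in $\Sigma$ at which none of $x_1,\dots,x_g$ vanishes.

A *pair* is an ordered pair of edges $e=(u,w)$ and $e'=(u',w)$, possibly equal. A *test* consists of a pair and two tuples $x,x'\in H^g$ such that $\pi_e(\Lambda(x))$ and $\pi_{e'}(\Lambda(x'))$ are disjoint. Its neighbors are the vertices $(u,x_i)$ and $(u',x'_i)$ for $1\le i\le g$. Let $Q$ contain $8b^2|H|$ copies of each test. The degrees of the label cover, $g$ and $\log|H|$ are all polynomial in $b$, which gives the size and time bounds.

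For (i), let $\sigma$ satisfy every edge, and choose all $(u,y)\in P$ with $y(\sigma(u))=0$. This is a $1/b$ fraction of $P$. If a test had no chosen neighbor, both of its projected sets would contain $\sigma(w)$, which is impossible.

For (ii), put $J_u=\{y:(u,y)\in J\}$, and call $u$ *heavy* if $|J_u|\ge|H|/(2b)$. At least a $1/(2b)$ fraction of $U$ is heavy. By biregularity and the Cauchy–Schwarz inequality, at least a $1/(4b^2)$ fraction of the pairs have both $u$ and $u'$ heavy.

Fix a heavy $u$ and a set of $\ell$ labels. The values of a random $y\in H$ are uniform and pairwise independent. By Chebyshev's inequality, $y$ vanishes at none of the $\ell$ labels with probability at most $b/\ell=1/(4b)$. For a random $y\in J_u$, this probability is therefore at most $1/2$. There are at most $2^{a\ell}<2^g$ sets of $\ell$ labels, so a union bound gives a tuple $x^u\in J_u^g$ with $|\Lambda(x^u)|<\ell$. Write $\Lambda_u=\Lambda(x^u)$, and let $\Lambda_u=\emptyset$ if $u$ is not heavy.

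Let $\eta$ be the fraction of pairs for which $\pi_e(\Lambda_u)$ meets $\pi_{e'}(\Lambda_{u'})$. Give each $u$ a random label from $\Lambda_u$. For each $w$, pick a random edge $e'=(u',w)$ and project an independent random member of $\Lambda_{u'}$. Use arbitrary labels where these sets are empty. In expectation this satisfies at least an $\eta/\ell^2$ fraction of the edges. Hence $\eta\le\delta\ell^2=1/(8b^2)$.

So at least a $1/(8b^2)$ fraction of the pairs have heavy ends and disjoint projected sets. Together with $x^u$ and $x^{u'}$, each of them forms a test whose neighbors all lie in $J$. There are at least $|U|$ pairs in all, so these tests have at least $|U||H|=|P|$ copies. □

*Proof of Theorem 12.* Define $b_1=16$, $K_i=2^{b_i^{c_1}}$ and $b_{i+1}=2K_ib_i\le K_i^2$. The numbers $z_i=4c_1b_i^{c_1}$ satisfy $z_{i+1}\le4c_12^{z_i/2}\le e^{z_i}$. So there is a constant $c_0$ with $b_{h+1}\le T(h+c_0)$ for all $h$.

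Take any $h\ge1$ with $b_{h+1}\le\ln N$. For $i\le h$, let $(P_i,Q_i)$ be the graph of Lemma 14 for $b_i$. Set $k=N+\sum_{i\le h}|P_i|=N^{1+o(1)}$.

We build a digraph with a root and layers $V_1,\dots,V_{h+1}$. The layer $V_1$ has $4k$ points, and the root has an arc to each of them. Given $V_i$, split it into blocks of size $|P_i|$ and a remainder of fewer than $|P_i|$ points. Make each block the $P$-side of its own copy of $(P_i,Q_i)$, with arcs directed toward the $Q$-side. The $Q$-sides together form $V_{i+1}$. Distances are lengths of shortest directed paths.

Since $|V_{i+1}|\le K_i|V_i|$, the ratios $|V_i|/b_i$ start at $k/4$ and at least halve at each step. Therefore

$$\sum_{i\le h+1}|V_i|/b_i\le k/2\qquad\text{and}\qquad n\le b_{h+1}k.$$

If $\varphi$ is satisfiable, take the root and, in each block, the set from Lemma 14(i). These are at most $1+k/2\le k$ centers, so $R^*\le1$.

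Suppose $\varphi$ is unsatisfiable, and let $S$ be any solution. Let $J_i$ consist of the points of $V_i\setminus S$ that cannot be reached from any center other than the root. The remainder of $V_i$ holds at most $|P_i|$ points of $J_i$. The blocks in which $J_i$ has density less than $1/b_i$ hold at most $|V_i|/b_i$ in total. Every other block holds at most $|P_i|$ points of $J_i$, and by Lemma 14(ii) it yields at least $|P_i|$ points whose in-neighbors all lie in $J_i$. Thus

$$|J_{i+1}|\ge|J_i|-|P_i|-|V_i|/b_i-|S\cap V_{i+1}|.$$

Summing, with $|J_1|=4k-|S\cap V_1|$, gives

$$|J_{h+1}|\ge4k-k-k/2-k\ge k\ge n/T(h+c_0).$$

Every point of $J_{h+1}$ is at distance more than $h$ from $S$.

Put $c=c_0+3$. Taking $h=j$ proves (c). For (a) and (b), take $h=\log^*N-c_0-2$, so that $b_{h+1}<\ln N$. For large $N$ we have $\log^*n\le\log^*N+1$, and hence $\log^*n-c\le h$. An algorithm with this ratio would therefore decide $\varphi$. Both $k$ and $n$ are $N^{1+o(1)}$, so this contradicts the respective assumption. □

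### 8.2 The Range Where $t$ Is Close to $k$

We do not prove a matching lower bound for $t=k^{1-o(1)}$. The next theorem shows that a matching bound for all $t=\alpha k$ would imply the Exponential Time Hypothesis. If that hypothesis fails, our method gives a ratio independent of $\alpha$.

**Theorem 15** *Suppose that for every $\beta>0$, 3SAT on $N$ variables can be solved in time $O(2^{\beta N})$. Then for every $\alpha\in(0,1]$, asymmetric $k$-center has a 19-approximation that runs in time $2^{\alpha k}n^{O(1)}$.*

*Proof.* By the sparsification lemma [13], the hypothesis extends to $f$-SAT for every fixed $f$. Assume $R\ge R^*$; at the end we keep the best solution over all $R$. Put $t=\alpha k/2$. If $t<1$, then $k$ is bounded and we use exhaustive search. Otherwise, run REDUCE and assume $B\neq\emptyset$. The numbers $\kappa$ and $\varepsilon$ of Section 4 are now constants, and so are

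$$\lambda=6+2\ln\kappa\qquad\text{and}\qquad f=\lceil\lambda\ln(2/\varepsilon)\rceil.$$

For a candidate $F$, call a point of $A$ *rich* if at least $f$ points of $F$ 2-cover it. We search for a set $Y\subseteq F$ with $|Y|\le p$ that 2-covers all other points of $A$. This is an $f$-SAT problem with $O(k)$ variables, because the cardinality bound has a circuit of linear size. It can be solved in time $2^tn^{O(1)}$. The search succeeds for any candidate that covers $X^*\cap B$. Try all candidates, and fix any successful pair $(F,Y)$.

Under any weighting of the rich points, some point of $F$ 2-covers at least an $f/(\lambda p)\ge\ln(2/\varepsilon)/p$ fraction of the weight. Apply Lemma 6 to the rich points with $i=2$ and $q=p/\ln(2/\varepsilon)$, and add $Y$ to every member of the list. The members now have size at most $2p$, and each point of $A$ is 2-covered by all but at most an $\varepsilon$ fraction of them.

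By averaging and Claim 8, the union of some member and some patch 2-covers $X^*\cap A$. This union 3-covers every $v$ with $d(C,v)>5R$, because the point of $X^*$ that covers $v$ lies in $A$. By enumeration we find a union $S_0$ that 3-covers all such $v$. It has at most $2p+2r\le3p$ points, so Lemma 11 turns it into a solution of radius at most $19R$. The total time is $2^{2t}n^{O(1)}$. □
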